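\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\La}{\Lambda}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\uo}{\underline{\omega}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Convergence of Alternating Minimization\\ for Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We analyze the alternating algorithm of Micchelli, Morales and Pontil for least
squares regularized by an infimum of quadratics over a convex set $\La$ of
weights. The algorithm depends on a smoothing parameter $\eps$. Their theorem
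gives convergence for fixed $\eps$, without a rate, and reaches the original
problem through a second limit along a subsequence. Later work gives, for
general design matrices, an error of order $1/(k\sqrt\eps)$ after $k$ iterations.

We show that, for every convex $\La$ and every design matrix, the error is
$O(\log(1/\eps)/k+\log^4(1/\eps)/k^2)$, and that the first term cannot be
improved. With the best fixed $\eps$, the worst-case number of iterations
needed to solve the original problem to accuracy $\delta$ is therefore of order
$\delta^{-1}\log(1/\delta)$; the previous bound was $O(\delta^{-2})$. We then
let the parameter decrease to zero during the iteration. The objective values
converge to the minimum for every such schedule $\eps_k$, whereas the iterates
converge on every problem if and only if $\eps_k=O(k^{-2})$. In that case the
error is $O(1/k)$.
\end{abstract}

\section{Introduction}

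A regression vector is often known not only to be sparse but also to have
magnitudes which follow some pattern, for example to decrease along a line or a
tree. Micchelli, Morales and Pontil \cite{MMP} express such knowledge by a
convex subset $\La$ of the positive orthant. Given an $m\times n$ matrix $X$, a
vector $y\in\R^m$ and $\rho>0$, their estimator minimizes
\begin{equation}\label{eq:F}
F(\beta)=\frac{1}{2\rho}\|X\beta-y\|_2^2+\Omega(\beta|\La),\qquad
\Omega(\beta|\La)=\inf_{\lam\in\La}\ \frac12\sum_{i=1}^n
\Big(\frac{\beta_i^2}{\lam_i}+\lam_i\Big).
\end{equation}
The Lasso, the group Lasso and the box, wedge and graph penalties of \cite{MMP}
are special cases. To compute the estimator they replace $\beta_i^2$ by
$\beta_i^2+\eps$, which gives a function $F_\eps$, and minimize alternately over
$\beta$ and $\lam$, following \cite{AEP}.

Their convergence theorem \cite[Theorem 7.1]{MMP} states that, if $\La$ is
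admissible, the iterates $\beta^k$ tend to the minimizer $\gamma(\eps)$ of
$F_\eps$, and that cluster points of the sequence $\gamma(1/\ell)$ minimize $F$.
Admissibility requires every set $\La\cap[a,b]^n$, $0<a<b$, to be a nonempty
compact subset of the interior of $\La$. Read literally, this makes $\La$ both
open and closed in the orthant, so that only the Lasso qualifies. The theorem
leaves two questions open: how many iterations are needed when $\eps$ is small,
and whether a single run with decreasing $\eps$ converges to a minimizer of $F$.

We answer both, with no assumption on $X$ and none on $\La$ beyond convexity.
For fixed $\eps$, Theorem \ref{thm:fixed} gives
\[
F_\eps(\beta^k)-\min F_\eps\le \frac{22AL}{k}+\frac{CA\kappa^6L^4}{k^2},
\qquad L=\log\frac{4A^2}{\eps},
\]
where $A$ is the initial value of the objective, $\kappa$ measures the size of
the columns of $X$ relative to $\rho$, and $C$ is an absolute constant. An
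example in four variables shows that the term $L/k$ is necessary. For a
parameter $\eps_k$ which decreases to zero, Theorem \ref{thm:values} shows that
$F(\beta^k)\to\min F$, however fast or slow the decrease. Theorem
\ref{thm:iterates} shows that the whole sequence $\beta^k$ converges on every
problem exactly when $k^2\eps_k$ is bounded.

For the Lasso the algorithm is iteratively reweighted least squares, which has
a large literature. The closest result is due to Beck \cite{Beck}, who proved an
$O(1/k)$ rate for convex alternating minimization, with a constant proportional
to a block Lipschitz constant; see also \cite{Both}. Convergence for fixed
$\eps$ without admissibility is within the scope of this general theory. For
sums of Euclidean norms, Beck's bounds \cite[Theorems 4.1 and 4.2]{Beck} are of
order $1/(k\sqrt\eps)$ in our notation. Since smoothing causes an error of order
$\sqrt\eps$, they give $O(\delta^{-2})$ iterations for accuracy $\delta$, the
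order also obtained for a related method in \cite{Burke}. Our bound makes the
dependence on $\eps$ logarithmic and, to our knowledge, is new even for the
Lasso. Linear rates are known for equality constrained $\ell_1$ and nuclear norm
minimization under null space conditions \cite{DDFG,KMS26,KMS21}. For
$\ell_1$-type penalties, smoothing parameters chosen adaptively from the
iterates are studied in \cite{FPRW,VD}, and the unsmoothed Lasso iteration in
\cite{RRSD}. These works do not treat a general set $\La$.

Our proofs use relative entropy as a potential. This device is classical for
alternating minimization \cite{CT}, and Straszak and Vishnoi \cite{SV} used it
for a damped version of reweighted least squares. It also gives rates
$O(\log k/k)$ for mirror descent on sparse problems \cite{Chizat}; see
\cite{PP} for the link with reparametrizations of the $\ell_1$ norm. The damped
and mirror descent analyses rely on a small step size, which the present
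algorithm does not have. In its place we show that the gradient of the loss
varies little over long blocks of iterations.

Section \ref{sec:method} describes the algorithm and collects the basic
inequalities. Section \ref{sec:fixed} treats a fixed smoothing parameter and
Section \ref{sec:vanishing} a vanishing one. Section \ref{sec:examples} contains
the two examples which show that the results are sharp. One technical lemma is
proved in the appendix.

\section{Optimization method}\label{sec:method}

We begin with notation. We write $\N_n=\{1,\dots,n\}$ and $\R_{++}=(0,\infty)$.
Sums over $i$ run through $\N_n$, products and quotients of vectors are taken
componentwise, and $X_i$ is the $i$-th column of $X$. The set
$\La\subseteq\R_{++}^n$ is nonempty and convex, and $\bar\La$ is its closure in
$\R^n$. Replacing $\La$ by $\bar\La\cap\R_{++}^n$ does not change the penalty,
so we assume that these two sets coincide.

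Let $f(\beta)=\|X\beta-y\|_2^2/(2\rho)$ and, for $\eps\ge0$,
\[
E_\eps(\beta,\lam)=f(\beta)+\frac12\sum_i\Big(\frac{\beta_i^2+\eps}{\lam_i}+\lam_i\Big),
\qquad F_\eps(\beta)=\inf_{\lam\in\La}E_\eps(\beta,\lam).
\]
Thus $\|\beta\|_1\le F(\beta)=F_0(\beta)\le F_\eps(\beta)$. For $\mu\in\bar\La$
and $b\in\R^n$ we extend $E_0$ by
$E_0(\mu b,\mu)=f(\mu b)+\frac12\sum_i\mu_i(b_i^2+1)$. If $\eps>0$, the function
$E_\eps$ is strictly convex and its sublevel sets in $\R^n\times\La$ are
compact. Hence $F_\eps$ has a unique minimizer $\gamma(\eps)$.

A \emph{schedule} is a nonincreasing sequence $(\eps_k:k\ge1)$ of positive
numbers. Given a schedule and $\lam^0\in\La$, the algorithm is
\begin{equation}\label{eq:alg}
\beta^k=\argmin_{\beta\in\R^n}E_{\eps_k}(\beta,\lam^{k-1}),\qquad
\lam^k=\argmin_{\lam\in\La}E_{\eps_k}(\beta^k,\lam),\qquad k\ge1 .
\end{equation}
A constant schedule gives the algorithm of \cite{MMP}. Our estimates involve
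the constants
\[
A=E_{\eps_1}(\beta^1,\lam^0)\le E_{\eps_1}(0,\lam^0),\qquad
\kappa=\max\Big\{1,\ \frac{2A}{\rho}\max_i\|X_i\|_2^2\Big\}.
\]
By the Cauchy--Schwarz inequality, for all $\alpha,\beta\in\R^n$,
\begin{equation}\label{eq:smooth}
f(\alpha)\ge f(\beta)+\nabla f(\beta)^\top(\alpha-\beta)
+\frac A\kappa\|\nabla f(\alpha)-\nabla f(\beta)\|_\infty^2 .
\end{equation}
If $\eps\ge0$ and $\gamma$ minimizes $F_\eps$ on a subspace, then
$-\nabla f(\gamma)$ is a subgradient at $\gamma$ of the convex function
$F_\eps-f$ on that subspace. So, for every $\beta$ in the subspace,
\begin{equation}\label{eq:growth}
F_\eps(\beta)-F_\eps(\gamma)\ge\frac A\kappa\|\nabla f(\beta)-\nabla f(\gamma)\|_\infty^2 .
\end{equation}

The first step in \eqref{eq:alg} says that
$\beta^k/\lam^{k-1}=-\nabla f(\beta^k)$. With $\eps_0=\eps_1$ and
$\eta_k=\sqrt{\eps_k}$, we associate with the iteration the vectors
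\[
u^k=\frac{\beta^k}{\lam^{k-1}}=-\nabla f(\beta^k),\quad
v^k=\frac{\beta^k}{\lam^k},\quad
q^k=\frac{(u^k)^2-(v^k)^2}{2},\quad
\ell^k=\log\frac{\lam^k}{\lam^{k-1}}
\]
and the numbers
\[
e_k=E_{\eps_k}(\beta^k,\lam^k),\quad
\tilde e_k=E_{\eps_k}(\beta^k,\lam^{k-1}),\quad
\pi_k=\sum_i\frac{\eps_k}{\lam_i^k},\quad
\sigma_k=\|\lam^k\|_1+\pi_k .
\]
The first lemma compares an iterate with an arbitrary point, which may carry a
different smoothing parameter.

\begin{lemma}\label{lem:compare}
Let $\mu\in\bar\La$, $b\in\R^n$, $\alpha=\mu b$ and $\eta\ge0$, with $\eta=0$ if
$\mu\notin\La$. Set
$Q_i^k=(u_i^k-v_i^k)(\alpha_i-\beta_i^k)-\frac12\mu_i(b_i-v_i^k)^2$. Then, for $k\ge1$,
\begin{equation}\label{eq:compare}
e_k-E_{\eta^2}(\alpha,\mu)+\Big(\frac{\eta}{\eta_k}-1\Big)\pi_k
+\frac A\kappa\|u^k+\nabla f(\alpha)\|_\infty^2\le\sum_iQ_i^k .
\end{equation}
Moreover,
\begin{equation}\label{eq:split}
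Q_i^k\le\mu_iq_i^k+(v_i^k-u_i^k)\beta_i^k,\qquad
\sum_i(v_i^k-u_i^k)\beta_i^k\le\sigma_{k-1}-\sigma_k .
\end{equation}
\end{lemma}

\begin{proof}
We omit the superscript $k$ and put $w_i=v_i^2+\eps_k/\lam_i^2$. The optimality
of $\lam$ gives
\begin{equation}\label{eq:vi}
\sum_i(1-w_i)(\mu_i-\lam_i)\ge0 .
\end{equation}
Reading $\eta^2/\mu_i$ as zero when $\eta=0$, we obtain
\begin{align*}
\big(E_{\eta^2}(\alpha,\mu)-f(\alpha)\big)-\big(e_k-f(\beta)\big)
&\ge\sum_i\Big(\frac{\mu_i(b_i^2+w_i)}2+\frac{\eta^2}{2\mu_i}-w_i\lam_i\Big)\\
&\ge\sum_i\Big(\frac{\mu_i(b_i-v_i)^2}2+v_i(\alpha_i-\beta_i)\Big)
+\Big(\frac\eta{\eta_k}-1\Big)\pi_k,
\end{align*}
where the second line uses
$\eta^2/\mu_i+\mu_i\eps_k/\lam_i^2\ge2\eta\eta_k/\lam_i$. Adding
\eqref{eq:smooth} proves \eqref{eq:compare}. The first part of \eqref{eq:split}
follows from the identity
$(u_i-v_i)b_i-\frac12(b_i-v_i)^2=q_i-\frac12(u_i-b_i)^2$. The second is a
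rearrangement of
$E_{\eps_k}(\beta^k,\lam^k)\le E_{\eps_{k-1}}(\beta^k,\lam^{k-1})$.
\end{proof}

We measure the progress of one iteration by
\[
\Delta_k=\frac12\sum_i\lam_i^{k-1}(u_i^k-v_i^k)^2
+\frac12\sum_i\lam_i^k(u_i^{k+1}-v_i^k)^2
+\frac A\kappa\|u^{k+1}-u^k\|_\infty^2 .
\]

\begin{lemma}\label{lem:descent}
For $k\ge1$ we have $A\ge\tilde e_k\ge e_k\ge\tilde e_{k+1}$ and
$\Delta_k\le\tilde e_k-\tilde e_{k+1}$. In particular, $\sum_k\Delta_k\le A$ and
$\|\beta^k\|_1\le A$. For $k\ge0$,
\[
\sigma_k\le2A,\qquad \frac{\eps_k}{2A}\le\lam_i^k\le2A,\qquad
\pi_k\le\eta_k\sum_i\sqrt{4A/\lam_i^0}.
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:compare} with
$(\alpha,\mu,\eta)=(\beta^k,\lam^{k-1},\eta_k)$ bounds the first term of
$\Delta_k$ by $\tilde e_k-e_k$. Next, $e_k\ge E_{\eps_{k+1}}(\beta^k,\lam^k)$.
We expand $E_{\eps_{k+1}}(\cdot,\lam^k)$ about its minimizer $\beta^{k+1}$, using
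\eqref{eq:smooth} and $\beta^{k+1}-\beta^k=\lam^k(u^{k+1}-v^k)$. This bounds the
other two terms by $e_k-\tilde e_{k+1}$. The definition of $E_\eps$ now gives
$\sigma_k\le2A$, and hence the bounds on $\lam_i^k$. Finally, \eqref{eq:vi} with
$\mu=\lam^0$ gives
$\sum_iw_i\lam_i^0\le\|\lam^0\|_1+\sum_iw_i\lam_i^k\le4A$, so that
$\eps_k/(\lam_i^k)^2\le4A/\lam_i^0$. For $k=0$ this inequality follows from
$\sigma_0\le2A$.
\end{proof}

The terms $q^k$ will be bounded by the increments $\ell^k$, which telescope.

\begin{lemma}\label{lem:scalar}
We have $q_i^k\le(u_i^k)^2\ell_i^k$. If $c\in\R$ and $|c|\le2|u_i^k|$, then
\[
q_i^k-c^2\ell_i^k\le\min\Big\{3|u_i^k-c|\,|u_i^k-v_i^k|,\ \tfrac92(u_i^k-c)^2\Big\}.
\]
\end{lemma}

\begin{proof}
We omit the indices and put $r=\exp(-\ell)$, so that $v=ur$. The first claim
follows from $1-r^2\le-2\log r$. For the second,
$q=u^2(1-r)-\frac12(u-v)^2$ and $\ell\ge1-r$. Since $|u+c|\le3|u|$,
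\[
q-c^2\ell\le(u^2-c^2)(1-r)-\tfrac12(u-v)^2\le3|u-c||u-v|-\tfrac12(u-v)^2,
\]
and both bounds follow.
\end{proof}

\section{Fixed smoothing}\label{sec:fixed}

In this section $\eps_k=\eps$ for all $k$, and $L=\log(4A^2/\eps)$. Since
$A\ge\sqrt\eps$, we have $L>1$. By Lemma \ref{lem:descent}, the numbers
$\log(2A\lam_i^k/\eps)$ lie in $[0,L]$. This is the only way in which $\eps$
enters the estimates.

A \emph{block} of length $T$ is a set $J=\{j+1,\dots,j+T\}$ with $j\ge0$. For a
given block we write
\[
\bar u=u^{j+T+1},\qquad V_i=\sum_{k\in J}|u_i^{k+1}-u_i^k|,\qquad
\Delta_J=\sum_{k\in J}\Delta_k .
\]
Note that $|\sum_{k\in J}\ell_i^k|\le L$.

\begin{lemma}\label{lem:small}
If $V_i\le Y$ and $|\bar u_i|\le3Y$, then $\sum_{k\in J}q_i^k\le24LY^2$.
\end{lemma}

\begin{proof}
We have $|u_i^k|\le4Y$ for $k\in J$, and the $\ell_i^k$ are the increments of a
sequence in $[0,L]$. Lemma \ref{lem:scalar} and summation by parts give
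\[
\sum_{k\in J}q_i^k\le L\Big((u_i^{j+T})^2+\sum_{k=j+1}^{j+T-1}
\big|(u_i^{k+1})^2-(u_i^k)^2\big|\Big)\le L(16Y^2+8YV_i).\qedhere
\]
\end{proof}

The next lemma is the main step. The triangle inequality alone would give a
factor $T^2$ in place of $LT$.

\begin{lemma}\label{lem:block}
For every block $J$ of length $T$,
\[
A\sum_{k\in J}\|u^k-\bar u\|_\infty^2\le168\,\kappa^2LT\Delta_J .
\]
\end{lemma}

\begin{proof}
We compare the iterates in $J$ with the point reached at the end of the block.
In Lemma \ref{lem:compare} take $\mu=\lam^{j+T}$, $b=\bar u$,
$\alpha=\beta^{j+T+1}$ and $\eta=\sqrt\eps$. Since
$E_\eps(\alpha,\mu)=\tilde e_{j+T+1}\le e_k$ for $k\in J$,
\begin{equation}\label{eq:block1}
\frac A\kappa\sum_{k\in J}\|u^k-\bar u\|_\infty^2\le\sum_i\sum_{k\in J}Q_i^k .
\end{equation}
Define
\[
d_i=\sqrt{\mu_i}\,V_i+\sum_{k\in J}\Big(\sqrt{\lam_i^{k-1}}\,|u_i^k-v_i^k|
+\sqrt{\lam_i^k}\,|u_i^{k+1}-v_i^k|\Big).
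\]
This is a sum of $3T$ terms. The Cauchy--Schwarz inequality and
$\|\mu\|_1\le2A$ give $\sum_id_i^2\le6\kappa T\Delta_J$. By \eqref{eq:block1} it
therefore suffices to prove that $\sum_{k\in J}Q_i^k\le28Ld_i^2$.

We fix $i$ and omit it. Let $z_k=\sqrt{\lam^{k-1}}\,u^k$ and
$r_k=\lam^{k-1}/\lam^k$. Then
\[
z_{k+1}-z_k=\sqrt{\lam^k}\,(u^{k+1}-v^k)+z_k(\sqrt{r_k}-1),
\]
and $|z_k||\sqrt{r_k}-1|\le|z_k||r_k-1|=\sqrt{\lam^{k-1}}\,|u^k-v^k|$. Since
$z_{j+T+1}=\sqrt\mu\,\bar u$, we conclude that
\begin{equation}\label{eq:near}
|z_k-\sqrt\mu\,\bar u|\le d,\qquad|\sqrt\mu\,u^k-\sqrt\mu\,\bar u|\le d,
\qquad j+1\le k\le j+T+1 .
\end{equation}

Suppose first that $\sqrt\mu\,|\bar u|\le3d$. Lemma \ref{lem:small} with
$Y=d/\sqrt\mu$ gives $\mu\sum_{k\in J}q^k\le24Ld^2$. Also $|z_k|\le4d$, so
\[
\sum_{k\in J}(v^k-u^k)\beta^k=\sum_{k\in J}\sqrt{\lam^{k-1}}\,(v^k-u^k)z_k\le4d^2 .
\]
The claim follows from the first inequality in \eqref{eq:split}.

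Suppose now that $\sqrt\mu\,|\bar u|>3d$. By \eqref{eq:near}, both $|z_k|$ and
$\sqrt\mu\,|u^k|$ lie between $\frac23\sqrt\mu\,|\bar u|$ and
$\frac43\sqrt\mu\,|\bar u|$. Their ratio $\sqrt{\lam^{k-1}/\mu}$ thus lies in
$[\frac12,2]$ for $j+1\le k\le j+T+1$. It follows that
\[
\max_{k\in J}|\alpha-\beta^k|\le\sum_{k\in J}\lam^k|u^{k+1}-v^k|\le2\sqrt\mu\,d,
\qquad\sum_{k\in J}|u^k-v^k|\le\frac{2d}{\sqrt\mu}.
\]
The definition of $Q^k$ now gives $\sum_{k\in J}Q^k\le4d^2$.
\end{proof}

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that, for all $\La$, $X$, $y$, $\rho$,
$\lam^0$ and $\eps>0$, the iterates \eqref{eq:alg} with $\eps_k=\eps$ converge
to $\gamma(\eps)$ and satisfy, for every $k\ge1$,
\begin{equation}\label{eq:rate}
F_\eps(\beta^k)-\min F_\eps\le\frac{22AL}{k}+\frac{CA\kappa^6L^4}{k^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $(\gamma,\mu)$ minimize $E_\eps$ on $\R^n\times\La$ and let
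$a=-\nabla f(\gamma)$, so that $\gamma=\mu a$. Since $E_\eps(\gamma,\mu)\le A$,
\[
\|\mu\|_1\le2A,\qquad\sum_i\mu_i|a_i|\le A,\qquad\sum_i\mu_ia_i^2\le2A .
\]
The numbers $g_k=e_k-\min F_\eps$ are nonincreasing, lie in $[0,A]$, and bound
the left side of \eqref{eq:rate}. Lemma \ref{lem:compare} gives
\begin{equation}\label{eq:gk}
g_k\le\sum_i\mu_iq_i^k+\sigma_{k-1}-\sigma_k .
\end{equation}

\emph{Step 1.} For every block $J$ and every $i\in\N_n$,
\[
\sum_{k\in J}q_i^k\le\bar u_i^2\sum_{k\in J}\ell_i^k
+\frac92\sum_{k\in J}(u_i^k-\bar u_i)^2+33LV_i^2 .
\]
Indeed, if $|\bar u_i|>3V_i$, then $|\bar u_i|\le2|u_i^k|$ on $J$ and Lemma
\ref{lem:scalar} applies with $c=\bar u_i$. Otherwise the left side is at most
$24LV_i^2$ by Lemma \ref{lem:small}, while the first term on the right is at
least $-9LV_i^2$. We multiply by $\mu_i$ and sum over $i$. By Lemma
\ref{lem:block} and the bound $AV_i^2\le\kappa T\Delta_J$, and because
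$9\cdot168+66\le1600$,
\begin{equation}\label{eq:step1}
\sum_{k\in J}\sum_i\mu_iq_i^k\le\sum_i\mu_i\bar u_i^2\sum_{k\in J}\ell_i^k
+1600\,\kappa^2LT\Delta_J .
\end{equation}

\emph{Step 2.} Suppose that all elements of $J$ exceed $K\ge1$, and put
$x=\|\bar u-a\|_\infty$. By \eqref{eq:growth}, $x^2\le\kappa g_K/A$. Since
$g_K\le A$ and $\kappa\ge1$,
\[
\sum_i\mu_i|\bar u_i^2-a_i^2|\le2A(x+x^2)\le4\kappa\sqrt{Ag_K}.
\]
We may thus replace $\bar u$ by $a$ in \eqref{eq:step1} if we add
$4\kappa L\sqrt{Ag_K}$ to the right side.

\emph{Step 3.} Let $p$ be the power of two with
$25600\kappa^2L\le p<51200\kappa^2L$, and let $B=p\kappa L$. For a power of two
$K\ge p$, divide $\{K+1,\dots,2K\}$ into $p$ blocks of length $T=K/p$, and sum
\eqref{eq:gk} over these indices. The terms $\sigma_{k-1}-\sigma_k$ contribute
at most $2A$, the terms $\mu_ia_i^2\ell_i^k$ telescope to at most $2AL$, and
the $\Delta_J$ add up to at most $g_K$. Hence
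\[
Kg_{2K}\le4AL+4B\sqrt{Ag_K}+\frac{Kg_K}{16}
\le4AL+\frac{64AB^2}{K}+\frac{Kg_K}{8}.
\]
By induction, for every power of two $K$,
\[
g_K\le\frac{11AL}{K}+\frac{512AB^2}{K^2};
\]
the cases $K\le p$ hold because $g_K\le A$. Given $k$, choose $K$ with
$K\le k<2K$ to obtain \eqref{eq:rate}. Finally, $g_k\to0$, and $E_\eps$ has
compact sublevel sets and a unique minimizer, so $\beta^k\to\gamma(\eps)$.
\end{proof}

We have made no effort to reduce $C$, which is large. The theorem transfers to
the original problem as follows.

\begin{corollary}\label{cor:original}
Let $S=\sum_i1/\lam_i^0$. Then $\min F_\eps\le\min F+\sqrt{2AS\eps}$, and so
\[
F(\beta^k)-\min F\le\frac{22AL}{k}+\frac{CA\kappa^6L^4}{k^2}+\sqrt{2AS\eps}.
\]
\end{corollary}

\begin{proof}
Let $t=\sqrt{\eps S/(2A)}$, which is at most $1$. For $(\beta,\lam)\in\R^n\times\La$,
convexity of $E_0$ shows that the value of $E_\eps$ at
$(1-t)(\beta,\lam)+t(\beta^1,\lam^0)$ is at most
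$E_0(\beta,\lam)+tA+\eps S/(2t)$. Now take the infimum over $(\beta,\lam)$.
\end{proof}

The constants $A$ and $\kappa$ stay bounded as $\eps\to0$. Thus $k$ iterations
with the fixed parameter $\eps=k^{-2}$ give the error $O(\log k/k)$, and
$O(\delta^{-1}\log(1/\delta))$ iterations give accuracy $\delta$.

\section{Vanishing smoothing}\label{sec:vanishing}

We now suppose that $\eps_k\to0$, so that $\pi_k\to0$ by Lemma
\ref{lem:descent}. The numbers
\[
G_k=e_k-\min F\ge F(\beta^k)-\min F
\]
are nonnegative and nonincreasing.

\begin{theorem}\label{thm:values}
For every schedule tending to zero, the sequence $u^k$ converges and $G_k\to0$.
In particular, every cluster point of $\beta^k$ minimizes $F$.
\end{theorem}

\begin{proof}
\emph{Step 1.} The sequences $u^k$ and $\lam^k$ are bounded. Let $c$ be a
cluster point of $u^k$, and choose a subsequence along which $u^k\to c$ and
$\lam^{k-1}\to\bar\lam$. Along it $\beta^k\to\bar\beta=\bar\lam c$, and
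$c=-\nabla f(\bar\beta)$. Let $U$ be the space of vectors which vanish wherever
$\bar\lam$ does. It contains $\bar\beta$. For $\alpha\in U$, inequality
\eqref{eq:compare} with $\eta=0$ gives, on taking the infimum over $\mu\in\La$,
\[
F(\beta^k)\le e_k\le F(\alpha)+\pi_k+\sum_i(u_i^k-v_i^k)(\alpha_i-\beta_i^k).
\]
Since $\Delta_k\to0$, we have $\sqrt{\lam_i^{k-1}}\,(u_i^k-v_i^k)\to0$, while
$(\alpha_i-\beta_i^k)/\sqrt{\lam_i^{k-1}}$ is bounded along the subsequence.
Hence $\bar\beta$ minimizes $F$ on $U$. By \eqref{eq:growth}, $c$ is determined
by $U$, so $u^k$ has at most $2^n$ cluster points. As $u^{k+1}-u^k\to0$, the
set of cluster points is connected. Therefore $u^k$ has a limit $a$.

\emph{Step 2.} Choose $k_0$ such that $|a_i|\le2|u_i^k|$ for all $i\in\N_n$ and
$k\ge k_0$. For $(\alpha,\mu)\in\R^n\times\La$ and $k\ge k_0$, Lemmas
\ref{lem:compare} and \ref{lem:scalar} give
\[
e_k-E_0(\alpha,\mu)\le\pi_k+\tfrac92\|\mu\|_1\|u^k-a\|_\infty^2
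+\sigma_{k-1}-\sigma_k+\sum_i\mu_ia_i^2\ell_i^k .
\]
The first two terms on the right tend to zero. The partial sums of the others
are bounded above, because $\sigma_k\ge0$ and $\lam_i^k\le2A$. Averaging over
$k$ gives $\lim e_k\le E_0(\alpha,\mu)$, and so $G_k\to0$.
\end{proof}

We keep the notation $a$ and $k_0$, and put $\xi_k=\|u^k-a\|_\infty^2$. To study
the iterates themselves we construct a potential. Let $\mu$ be a cluster point
of $\lam^k$. Since $\beta^{k+1}=\lam^ku^{k+1}$ and
$\min F\le E_0(\beta^{k+1},\lam^k)\le e_k$,
\begin{equation}\label{eq:opt}
a=-\nabla f(\mu a),\qquad E_0(\mu a,\mu)=\min F .
\end{equation}
Thus $\mu$ minimizes the function $\lam\mapsto E_0(\lam a,\lam)$ on $\bar\La$.
The gradient of this function at $\mu$ is $(1-a^2)/2$, so
\[
h(\lam):=\sum_i(1-a_i^2)(\lam_i-\mu_i)\ge0,\qquad\lam\in\bar\La .
\]
As this holds for every cluster point $\mu$, the function $h$ does not depend on
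which one is chosen. From $f(\beta)\ge f(\mu a)-a^\top(\beta-\mu a)$ and
$\beta_i^2/(2\lam_i)-a_i\beta_i\ge-a_i^2\lam_i/2$ we obtain
\begin{equation}\label{eq:hG}
h(\lam^k)+\pi_k\le2G_k .
\end{equation}
For any $\mu\in\bar\La$, not necessarily a cluster point, we now define, with
$0\log0=0$,
\[
D_k(\mu)=\sum_ia_i^2\Big(\mu_i\log\frac{\mu_i}{\lam_i^k}-\mu_i+\lam_i^k\Big)
+h(\lam^k)+\pi_k .
\]
Every summand is nonnegative, and
\begin{equation}\label{eq:D}
D_{k-1}(\mu)-D_k(\mu)=\sum_i\mu_ia_i^2\ell_i^k+\sigma_{k-1}-\sigma_k .
\end{equation}

Smoothing can increase this potential by about $\pi_k$ in each iteration, and
the bound $\pi_k=O(\eta_k)$ is not summable when $\eps_k=k^{-2}$. The following
lemma, proved in the appendix, shows that the increase is compensated.

\begin{lemma}\label{lem:sums}
If $k^2\eps_k$ is bounded, then the sums
$Z_K=\sum_{k=1}^K\big(\pi_k-G_k-\frac{A}{2\kappa}\xi_k\big)$ are bounded above.
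\end{lemma}

\begin{theorem}\label{thm:iterates}
For a schedule tending to zero, the following are equivalent.
\begin{enumerate}
\item[(a)] The sequence $k^2\eps_k$ is bounded.
\item[(b)] In all dimensions and for all $\La$, $X$, $y$, $\rho$ and $\lam^0$,
the sequence $\beta^k$ converges.
\end{enumerate}
When they hold, the limit minimizes $F$ and, on each problem,
$F(\beta^k)-\min F=O(1/k)$. If $k^2\eps_k\to0$, this error is $o(1/k)$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:diverge} below shows that (b) fails whenever (a) does.
Assume (a).

\emph{Step 1.} By Lemma \ref{lem:sums} we can choose, for $j\ge1$, indices
$k_j\ge k_0+j$ with $Z_{k_j}\ge\sup_{K\ge k_0+j}Z_K-1/j$. Along a subsequence,
to which we restrict $j$, the vectors $\lam^{k_j}$ converge to some $\mu$. Write
$D_k=D_k(\mu)$. By \eqref{eq:hG} and Theorem \ref{thm:values}, $D_{k_j}\to0$.
Also, there is a $\delta_0>0$ such that $D_k\le\delta_0$ implies
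$\mu_i\le2\lam_i^k$ for every $i$ with $a_i\ne0$.

\emph{Step 2.} We claim that, if $k>k_0$ and $D_{k-1}\le\delta_0$, then
\begin{equation}\label{eq:fejer}
D_k\le D_{k-1}+\Big(\pi_k-G_k-\frac A{2\kappa}\xi_k\Big)+36\kappa\Delta_k .
\end{equation}
Apply Lemma \ref{lem:compare} with $b=a$ and $\eta=0$. If $a_i=0$, the
definition of $Q_i^k$ gives $Q_i^k\le(v_i^k-u_i^k)\beta_i^k$. For the other
indices we use \eqref{eq:split} and Lemma \ref{lem:scalar} with $c=a_i$. In view
of \eqref{eq:opt} and \eqref{eq:D},
\[
G_k-\pi_k+\frac A\kappa\xi_k\le D_{k-1}-D_k
+3\sqrt{\xi_k}\sum_{i:\,a_i\ne0}\mu_i|u_i^k-v_i^k| .
\]
In the last sum $\mu_i\le2\lam_i^{k-1}$, and $\|\mu\|_1\le2A$, so this sum is at
most $\sqrt{8A\Delta_k}$. The claim follows from
$3\sqrt{8A\xi_k\Delta_k}\le A\xi_k/(2\kappa)+36\kappa\Delta_k$.

\emph{Step 3.} The numbers $\delta_j=D_{k_j}+1/j+36\kappa\sum_{k>k_j}\Delta_k$
tend to zero. Once $\delta_j\le\delta_0$, summing \eqref{eq:fejer} shows, by
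induction on $k$, that $D_k\le\delta_j$ for all $k\ge k_j$. Hence $D_k\to0$, and
$\lam_i^k\to\mu_i$ whenever $a_i\ne0$. As $\lam^k$ is bounded and $u^k\to a$, we
conclude that $\beta^k=\lam^{k-1}u^k\to\mu a$. The limit minimizes $F$ by
Theorem \ref{thm:values}.

\emph{Step 4.} Inequality \eqref{eq:fejer} now holds for all large $k$. Summing
it over $K<k\le2K$ gives
\[
KG_{2K}\le\sum_{k=K+1}^{2K}\pi_k+D_K+36\kappa\sum_{k>K}\Delta_k=O(K\eta_K)+o(1),
\]
which proves both rates.
\end{proof}

\section{Examples}\label{sec:examples}

Our first example shows that the logarithms in Theorem \ref{thm:fixed} and
Corollary \ref{cor:original} are necessary, even in fixed dimension and from a
fixed starting point. For $0<\delta\le1/8$ put $t=1+\delta$, and let $P_\delta$
be the problem with $\rho=1$, $\lam^0=(1,1,1,1)$ and
\[
\La=\{\lam\in\R_{++}^4:\lam_1\ge1\},\qquad
X=\begin{bmatrix}-1&-t&1&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\qquad
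y=\begin{bmatrix}6\\12\\1/2\end{bmatrix}.
\]
Here $\beta^1=(0,0,6,\frac14)$, since this vector satisfies
$\beta=X^\top(y-X\beta)$. Hence $A\le41$ and $\kappa\le164$ whenever $\eps\le1$,
uniformly in $\delta$.

\begin{proposition}\label{prop:lower}
Consider the algorithm on $P_\delta$ with a constant parameter $\eps$.
\begin{enumerate}
\item[(a)] If $\eps\le2^{-16}$, $\log(1/\eps)\le k\le\eps^{-1/2}$ and
$\delta=\log(1/\eps)/(8k)$, then
\[
F_\eps(\beta^k)-\min F_\eps\ge\frac1k\Big(\frac{\log(1/\eps)}{16}-19\Big).
\]
\item[(b)] If $k\ge2^{16}$ and $\delta=\log k/(8k)$, then for every $\eps>0$,
\[
F(\beta^k)-\min F\ge\frac{\log k}{16k}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The penalty is $H(\beta_1)+|\beta_2|+|\beta_3|+|\beta_4|$, where $H(x)=|x|$ if
$|x|\ge1$ and $H(x)=(1+x^2)/2$ otherwise. At
$\beta^*=(1/t,\,(5-3/t)/t,\,11-1/t,\,0)$ the vector
$-\nabla f(\beta^*)=(1/t,1,1,\frac12)$ is a subgradient of the penalty. So
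$\beta^*$ is a minimizer, and
\begin{equation}\label{eq:gapex}
F(\beta)-\min F\ge\frac12\|X(\beta-\beta^*)\|_2^2
+\Big(H(\beta_1)-\frac{\beta_1}t-\frac{1-t^{-2}}2\Big)+\frac{|\beta_4|}2,
\end{equation}
where all three terms are nonnegative.

The weights are $\lam_1^k=\max\{1,\sqrt{(\beta_1^k)^2+\eps}\}$ and
$\lam_i^k=\sqrt{(\beta_i^k)^2+\eps}$ for $i\ge2$. Put
$R_k=(\lam_2^k/\lam_1^k)^2$. Since $X_2=tX_1$, we have
$\beta_2^k=t\sqrt{R_{k-1}}\,\beta_1^k$, and so $R_k\le t^2R_{k-1}+\eps$. As
$R_1\le\eps$, it follows that $t^4R_{k-1}\le k\eps\exp(2\delta k)$ for $k\ge2$.
We claim that, for $k\ge2$,
\begin{equation}\label{eq:delay}
16k\eps\exp(2\delta k)\le1\quad\Longrightarrow\quad F(\beta^k)-\min F\ge\delta/2 .
\end{equation}
If $\beta_1^k\ge2$, the second term in \eqref{eq:gapex} is at least
$1-1/t\ge\delta/2$. Otherwise
$\beta_1^k+t\beta_2^k=(1+t^2\sqrt{R_{k-1}})\beta_1^k\le5/2$, whereas
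$\beta_1^*+t\beta_2^*\ge3$. Since $\beta_1+t\beta_2=(X\beta)_2-(X\beta)_1$, the
first term in \eqref{eq:gapex} is then at least $1/16\ge\delta/2$. This proves
\eqref{eq:delay}.

In case (a), $16k\eps\exp(2\delta k)\le16\eps^{1/4}\le1$, and Corollary
\ref{cor:original} gives $\min F_\eps-\min F\le19\sqrt\eps\le19/k$. In case (b),
\eqref{eq:delay} applies if $\eps\le k^{-3/2}$. If $\eps>k^{-3/2}$, then
\[
\beta_4^k=\frac{\lam_4^{k-1}}{2(1+\lam_4^{k-1})}\ge\frac{k^{-3/4}}4,
\]
and the third term in \eqref{eq:gapex} is at least $k^{-3/4}/8\ge\log k/(16k)$.
\end{proof}

Thus, for small $\eps$ and bounded $A$ and $\kappa$, the estimate
\eqref{eq:rate} is sharp up to a constant factor throughout the range
$L^3\le k\le\eps^{-1/2}$. By (b), no choice of a constant parameter improves on
the order $\log k/k$. These are lower bounds for the algorithm \eqref{eq:alg},
not for other methods of minimizing $F$.

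The second example completes the proof of Theorem \ref{thm:iterates}. The
minimizers form a segment, and smoothing pushes the iterates from one end of it
to the other infinitely often. The construction is in the spirit of the
nonconvergent central paths of \cite{GGK}.

\begin{proposition}\label{prop:diverge}
Let a schedule tend to zero with $\sup_kk^2\eps_k=\infty$, and let
$X=(1,1,0,0)$, $y=5$ and $\rho=1$. There is a convex, relatively closed set
$\La\subseteq\R_{++}^4$ such that $\beta^k$ fails to converge for every
$\lam^0\in\La$. The sequence $\gamma(\eps_k)$ also fails to converge.
\end{proposition}

\begin{proof}
\emph{Step 1.} Starting from $t_0=1/2$, we choose numbers $0<t_j<t_{j-1}/5$ such
that each interval of indices
\[
K_j=\{k\ge1:5t_j\le\eta_k<t_{j-1}\},\qquad j\ge1,
\]
has at least $2^{j+5}/t_j$ elements. To do so, let $N$ be the number of indices
with $\eta_k\ge t_{j-1}$, pick $k>2N$ with $k\eta_k\ge5\cdot2^{j+6}$, and put
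$t_j=\eta_k/5$. Then $|K_j|\ge k/2\ge2^{j+5}/t_j$. For $|s|\le1$ and $t>0$ let
\[
\Phi(s,t)=\sum_{l\ge1}2^{-l}\big(t-(2+(-1)^ls)\,t_l\big)_+,
\]
where $x_+=\max\{x,0\}$. This function is convex and continuous, and it is
nondecreasing and $1$-Lipschitz in $t$. We define
\[
\La=\{(2+s,\,2-s,\,t,\,w):\ |s|\le1,\ t>0,\ w\ge1+\Phi(s,t)\}.
\]

\emph{Step 2.} Let $s_k$ be the parameter $s$ of $\lam^k$. Since
$\lam_1+\lam_2=4$ on $\La$, the residual $y-X\beta^k$ equals $1$ and
$\beta^k=(2+s_{k-1},2-s_{k-1},0,0)$. Let $k\in K_j$. Then $\eps_k<1/4$, so the
optimal $w$ is $1+\Phi(s,t)$, and the second step of \eqref{eq:alg} minimizes
\[
\chi(s)+\frac{\eps_k}t+t+\psi(\Phi(s,t)),\qquad
\chi(s)=\frac{4(s-s_{k-1})^2}{4-s^2},\quad\psi(x)=1+x+\frac{\eps_k}{1+x}.
\]
As $\frac34\le\psi'\le1$ on $[0,\infty)$, the optimal $t$ satisfies
$1\le\eps_k/t^2\le2$, and hence $3t_j<t<t_{j-1}$. For this $t$, exactly the
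terms with $l\ge j$ in $\Phi$ are positive, whatever the value of $s$. So
$\Phi(\cdot,t)$ is affine with slope $-(-1)^jc_j$, where
\[
c_j=\sum_{l\ge j}(-1)^{l-j}2^{-l}t_l\ge2^{-j-1}t_j .
\]

\emph{Step 3.} Suppose that $j$ is even. Either $s_k=1$, or optimality in $s$
gives $\chi'(s_k)\ge\frac34c_j$. Now
\[
\chi'(s)=\frac{8(4-ss_{k-1})}{(4-s^2)^2}\,(s-s_{k-1}),
\]
and the fraction lies in $(0,5)$. In the second case, therefore,
$s_k-s_{k-1}\ge2^{-j-4}t_j$. By the choice of $|K_j|$, we have $s_k=1$ at the
last index of $K_j$. For odd $j$ the same argument gives $s_k=-1$ at that index.
Hence $(3,1,0,0)$ and $(1,3,0,0)$ both occur infinitely often among the
$\beta^k$.

Finally, if the parameter is held constant at $\eps_k$, where $k\in K_j$, then
by the same argument $s$ reaches $(-1)^j$ and stays there. Theorem
\ref{thm:fixed} gives $\gamma(\eps_k)=(2+(-1)^j,2-(-1)^j,0,0)$.
\end{proof}

The choice $\eps_k=1/k$ shows that, for general $\La$, the passage to a
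subsequence of $\gamma(1/\ell)$ in \cite[Theorem 7.1]{MMP} cannot be avoided. A
single run with $\eps_k=k^{-2}$ needs neither an inner loop nor a subsequence.

\section{Conclusion}

We have determined how the alternating algorithm for the penalties
$\Omega(\cdot|\La)$ depends on its smoothing parameter. A small fixed parameter
costs one logarithmic factor in the leading term of the error, and this cost is
unavoidable. A vanishing parameter always yields the minimum value, and it
yields convergent iterates on every problem exactly when $\eps_k=O(k^{-2})$.

Sections \ref{sec:method}--\ref{sec:vanishing} use only that $f$ is nonnegative,
convex, differentiable and satisfies \eqref{eq:smooth}. With a suitable
$\kappa$, they therefore apply to any nonnegative convex loss with Lipschitz
gradient, such as the logistic loss. Two questions remain. We do not know the
optimal form of the second term in \eqref{eq:rate}. Moreover, $\kappa$ grows as
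$\rho\to0$, so our results do not cover the minimization of
$\Omega(\beta|\La)$ subject to $X\beta=y$.

\appendix
\section{Appendix}

Here we prove Lemma \ref{lem:sums}. The idea is to compare each iterate with a
few earlier ones at which the ratio $\omega_k=G_k/\eta_k$ reached a new minimum.

\begin{proof}[Proof of Lemma \ref{lem:sums}]
Let $\eta_k\le M/k$ for all $k\ge1$, and put $\theta=1/(54\kappa)$ and
$\tau=\theta/2$.

\emph{Step 1.} Let $k>s\ge k_0$. We apply Lemma \ref{lem:compare} with
$(\alpha,\mu,\eta)=(\beta^s,\lam^s,\eta_s)$, Lemma \ref{lem:scalar} with
$c=a_i$, and \eqref{eq:D}. Since $\|\lam^s\|_1\le2A$,
\[
G_k-G_s+\frac{\eta_s-\eta_k}{\eta_k}\,\pi_k\le D_{k-1}(\lam^s)-D_k(\lam^s)+9A\xi_k .
\]
Equivalently,
\begin{equation}\label{eq:anchor}
\frac{\eta_s-\eta_k}{\eta_k}\,(\pi_k-G_k)\le\eta_s(\omega_s-\omega_k)
+\big(D_{k-1}(\lam^s)-D_k(\lam^s)\big)+9A\xi_k .
\end{equation}

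\emph{Step 2.} We divide the indices $k\ge k_0$ into the possibly empty intervals
\[
I_j=\{k\ge k_0:\ \tau^{j+1}<\eta_k/\eta_{k_0}\le\tau^j\},\qquad j\ge0 .
\]
Every $k\in I_j$ is at most $M/(\tau^{j+1}\eta_{k_0})$, so
\begin{equation}\label{eq:level}
\sum_{k\in I_j}\eta_k\le M/\tau .
\end{equation}
Let $\uo_j$ be the minimum of $\omega_k$ on $I_0\cup\dots\cup I_j$. Let
$0=j_1<j_2<\cdots$ be the finite or infinite list consisting of $0$ and of all
$j\ge1$ with $\uo_j<\uo_{j-1}$. Choose $s_l\in I_{j_l}$ with
$\omega_{s_l}=\uo_{j_l}$.

\emph{Step 3.} Put $x_{kl}=(\eta_{s_l}-\eta_k)_+$, which vanishes for
$k\le s_l$. For $k>s_l$, let $\nu_{kl}$ be the largest $\nu\in[0,\theta]$ such that
\[
\nu x_{kl}\le\Big(\eta_k-\theta\sum_{l'>l}x_{kl'}\Big)_+ .
\]
These weights have the following properties.
\begin{enumerate}
\item[(i)] $\nu_{kl}$ is nonincreasing in $k$, because $\eta_k$ is nonincreasing
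and every $x_{kl'}$ is nondecreasing. Moreover,
$\nu_{kl}\eta_{s_l}=\nu_{kl}x_{kl}+\nu_{kl}\eta_k\le2\eta_k$.
\item[(ii)] We have
\[
\nu_{kl}x_{kl}=\min\Big\{\eta_k,\ \theta\sum_{l'\ge l}x_{kl'}\Big\}
-\min\Big\{\eta_k,\ \theta\sum_{l'>l}x_{kl'}\Big\}.
\]
Hence $\sum_{l:\,s_l<k}\nu_{kl}x_{kl}=\eta_k$ as soon as
$\theta x_{k1}\ge\eta_k$, which holds for all large $k$.
\item[(iii)] If $k\in I_j$ and $j\ge j_{l+1}+2$, then $\nu_{kl}=0$. Indeed,
$\eta_k<\tau\eta_{s_{l+1}}$, so $x_{kl}>0$ and
$\theta x_{k,l+1}\ge\theta(1-\tau)\eta_{s_{l+1}}>\eta_k$.
\item[(iv)] For each $k$, the sum of the $\nu_{kl}$ is at most $3\theta$. Indeed,
if $k\in I_j$, then by (iii) a nonzero weight requires that
$j_l\in\{j-1,j\}$, or that $l$ be the last index with $j_l\le j-2$.
\end{enumerate}

\emph{Step 4.} We multiply \eqref{eq:anchor}, with $s=s_l$, by $\nu_{kl}$ and
sum over all pairs with $s_l<k\le K$. By (ii), the left side differs from
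$\sum_{k\le K}(\pi_k-G_k)$ by an amount bounded independently of $K$. It remains
to estimate the three terms on the right.

By (iv), the third term contributes at most
$27\theta A\sum_{k\le K}\xi_k=\frac A{2\kappa}\sum_{k\le K}\xi_k$.

For the second term, fix $l$ and sum by parts in $k$. By (i), the nonnegativity
of $D_k$ and \eqref{eq:hG}, the result is at most
\[
\theta D_{s_l}(\lam^{s_l})=\theta\big(h(\lam^{s_l})+\pi_{s_l}\big)
\le2\theta G_{s_l}\le2\theta\,\uo_0\,\eta_{k_0}\tau^{j_l}.
\]
These numbers are summable over $l$.

For the first term, fix $l$ again. If $l$ is the last index of the list, then
$\omega_k\ge\omega_{s_l}$ for all $k\ge k_0$, and the contribution is not
positive. Otherwise put $j=j_{l+1}$. We have
$\omega_k\ge\uo_{j-1}=\omega_{s_l}$ on $I_0\cup\dots\cup I_{j-1}$, and
$\nu_{kl}=0$ beyond $I_{j+1}$ by (iii). By (i) and \eqref{eq:level}, the
contribution is at most
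\[
\sum_{k\in I_j\cup I_{j+1}}2\eta_k\,(\uo_{j-1}-\uo_{j+1})
\le\frac{4M}\tau(\uo_{j-1}-\uo_{j+1}).
\]
Different values of $l$ give different values of $j$, and the sequence $\uo_j$
is nonnegative and nonincreasing. The total is therefore at most $8M\uo_0/\tau$.
Together, the three estimates bound $Z_K$ above independently of $K$.
\end{proof}

\end{document}
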